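# Choosing the objective function for universally consistent balancing weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative balancing weights that minimize a convex dispersion $f$ plus a price for imbalance. Outcomes are missing at random, and the propensity score $\pi$ is only assumed positive. The function $f$ is strictly convex, continuously differentiable and doubling. Imbalance is measured on a local averaging basis, by a Gaussian maximum mean discrepancy, or on polynomial moments.

For superlinear $f$ and a slowly growing price, the weighted mean is consistent if $\mathbf E[\pi f(1/\pi)]<\infty$ and $\mathbf E[f^*(c|Y|)]<\infty$ for some $c>0$. For the naive kernel basis and the other two criteria, both conditions are necessary on classes defined by tail bounds. For entropy balancing they require an integrable $\log(1/\pi)$ and an exponential moment of the outcome. If $f$ grows linearly, as empirical likelihood does, a local averaging basis with a sufficiently large constant price estimates the survival function consistently under positivity alone. With the naive kernel and deterministic prices, no superlinear $f$ does so.

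## 1 Introduction

We observe $N$ independent copies of $(T,X,TY)$. Here $T\in\{0,1\}$ is the **indicator of treatment**, $X\in\mathbb R^d$ is the covariate vector, and $Y=Y(1)$ is the potential outcome under treatment, for example a survival time. We call a distribution **admissible** if

$$Y\perp T\mid X\qquad\text{and}\qquad \pi(X):=\mathbf P[T=1\mid X]>0\quad\text{almost surely}.$$

We write $\pi_i=\pi(X_i)$ and $\mathbf E_N[z_i]=\frac1N\sum_{i=1}^N z_i$. Convergence of random quantities is in probability.

Scheffel [Sch23] proposes to balance $N$ partitioning or kernel basis functions, one for each unit. His motivation is that these bases give universally consistent regression estimates [GKKW02]. He allows a general objective function. His arguments use bounded outcomes, a propensity score bounded below and a bounded dual parameter space.

We ask whether the weights inherit the universality of the basis. The answer depends on the objective function. It is negative for the two objectives discussed in [Sch23], and positive for empirical likelihood.

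### The algorithm

For weights $w_i$ on the treated units put

$$V(w)=\mathbf E_N[T_if(w_i)],\qquad \sigma_w=\frac1N\sum_{i=1}^N(T_iw_i-1)\,\delta_{X_i}.$$

For a symmetric convex class $\mathcal U_N$ of functions bounded by 1, define the **imbalance** $\Delta(\sigma)=\sup_{u\in\mathcal U_N}\int u\,d\sigma$. Let $L_N>0$ be the **price** of imbalance.

**Problem 1.1.**

$$\text{minimize}\quad V(w)+L_N\Delta(\sigma_w)\qquad\text{subject to}\quad w_i\ge0,\quad \mathbf E_N[T_iw_i]=1 .$$

Under the assumptions below, there is a unique solution $\hat w$ whenever some unit is treated. We study

$$\hat Y_N=\mathbf E_N[T_i\hat w_iY_i]\qquad\text{and}\qquad \hat F_N(t)=\mathbf E_N[T_i\hat w_i\mathbf 1_{\{Y_i\le t\}}].$$

### Objective Function

Throughout, $f$ is strictly convex and continuously differentiable on $(0,\infty)$. We set $f(0)=f(0+)$, and $f=\infty$ on $(-\infty,0)$. We assume the **doubling condition** $f(2w)\le Cf(w)$ for $w\ge2$. Adding an affine function to $f$ does not change $\hat w$, so we normalize $f(1)=f'(1)=0$. Put

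$$\kappa=\lim_{w\to\infty}f'(w),\qquad \psi(p)=p\,f(1/p),\qquad f^*(y)=\sup_{w\ge0}\,(wy-f(w)).$$

We say that $f$ **grows linearly** if $\kappa<\infty$, and is **superlinear** otherwise. On $[1,\infty)$ the ratio $f(w)/w$ increases to $\kappa$. In particular, $\psi$ is decreasing on $(0,1]$.

Our results concern an **overlap condition** and a **moment condition**:

$$\mathbf E[\psi(\pi(X))]<\infty,\tag{O}$$

$$\mathbf E[f^*(c|Y|)]<\infty\quad\text{for some }c>0.\tag{M}$$

| Objective | $f(w)$ | $\kappa$ | (O) | (M) |
|---|---|---|---|---|
| Negative entropy | $w\log w-w+1$ | $\infty$ | $\mathbf E\log(1/\pi)<\infty$ | an exponential moment |
| Variance | $(w-1)^2$ | $\infty$ | $\mathbf E[1/\pi]<\infty$ | $\mathbf E Y^2<\infty$ |
| Empirical likelihood | $w-1-\log w$ | $1$ | always true | $Y$ bounded |

### Balance Criteria

We consider three criteria. Each comes with a noise level $\rho_N\ge1/N$.

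**Local averaging.** The functions $B_1,\dots,B_N\ge0$ depend only on the covariates and satisfy $\sum_kB_k(X_i)=1$ for all $i$. We take $\mathcal U_N=\{\sum_k\lambda_kB_k:|\lambda_k|\le1\}$, viewed on the sample points. For every law of $X$ and every $r>0$ we require

$$\rho_N:=\frac1N\sum_{i,k}B_k(X_i)^2\to0,\qquad \frac1N\sum_{i,k}B_k(X_i)\mathbf 1_{\{\|X_i-X_k\|>r\}}\to0.\tag{1.1}$$

Here $\Delta(\sigma)=\sum_k|\int B_k\,d\sigma|$. Hence $\hat w$ solves [Sch23, Problem 1.1] with the tolerances $\delta_k=|\int B_k\,d\sigma_{\hat w}|$. The price selects tolerances for which that problem is feasible.

The main example is the kernel basis

$$B_k(x)=\frac{K((x-X_k)/h_N)}{\sum_jK((x-X_j)/h_N)},\qquad b\mathbf 1_{\{\|x\|\le r_0\}}\le K(x)\le\mathbf 1_{\{\|x\|\le r_1\}},$$

with $b,r_0>0$ and deterministic bandwidths such that $h_N\to0$ and $Nh_N^d\to\infty$. The second limit in (1.1) is clear. For the first, take a cubic grid with cells of diameter $r_0h_N$. Then $\sum_kB_k(X_i)^2\le1/(bn_i)$, where $n_i$ counts the units in the cell of $X_i$. So $bN\rho_N$ is at most the number of occupied cells. This number is $o_P(N)$, since a fixed ball meets $O(h_N^{-d})$ cells. The same count covers the partitioning bases of [Sch23, Theorem 1.2]. The **naive kernel** is $K=\mathbf 1_{\{\|x\|\le1\}}$.

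**Gaussian.** The class $\mathcal U_N$ is the unit ball of the reproducing kernel Hilbert space of $e^{-\|x-x'\|^2/2}$, and $\rho_N=1/N$.

**Polynomial.** Here we restrict to $X\in[-1,1]^d$. The class $\mathcal U_N$ is the absolutely convex hull of the monomials of degree at most $q_N\uparrow\infty$. We let $N\rho_N$ be the number of these monomials and require $\rho_N\to0$.

### Price

The price may depend on the covariates for local averaging. It is deterministic for the other two criteria.

A price is **moderate** if there are functions $M_N>1$ of the covariates and a constant $C$ such that

$$M_N\to\infty,\qquad M_Nf'(M_N)^2\rho_N\to0,\qquad \mathbf P\big[f'(M_N)\le L_N\le Cf'(M_N)\big]\to1.\tag{1.2}$$

The **default price** is $L_N=f'(M_N)$, where $M_N>1$ solves $M_Nf'(M_N)^2=\rho_N^{-1/2}$. It is moderate. If $\kappa<\infty$, every constant price $L\ge\kappa$ is moderate as well.

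A price **diverges** if, for each $m$, there are constants $\ell_N\to\infty$ with $L_N\ge\ell_N$ on all samples with at most $m$ distinct covariate values. For deterministic prices this means $L_N\to\infty$. If $\kappa=\infty$, the default price diverges for the Gaussian and polynomial criteria. It also diverges for the naive kernel, because $\rho_N\le m/N$ on such samples.

### Results

**Theorem 1.1.** *Use a local averaging basis, or let $\kappa=\infty$ and use the Gaussian or polynomial criterion. Let the price be moderate. For every admissible distribution that satisfies* (O),

$$\mathbf E_N\big[T_i|\hat w_i-1/\pi_i|\big]\to0\qquad\text{and}\qquad\sup_t\big|\hat F_N(t)-\mathbf P[Y\le t]\big|\to0.$$

*If* (M) *holds too, then $\hat Y_N\to\mathbf E[Y]$.*

The next theorem shows that no weaker tail bound on $\pi$ or $Y$ suffices.

**Theorem 1.2.** *Use the naive kernel, the Gaussian criterion or the polynomial criterion, with a diverging price.*

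*(a) Let $G$ be a law on $(0,1]$ with $\int\psi\,dG=\infty$, and let $\varepsilon>0$. There are an admissible distribution and a subsequence $(N_k)$ such that $Y\in\{0,1\}$,*

$$\mathbf P[\pi(X)\le s]\le G((0,s])\ \text{ for }s<\tfrac12,\qquad \mathbf E[Y]\le\varepsilon,\qquad \mathbf P[\hat Y_{N_k}\ge1-\varepsilon]\to1 .$$

*(b) Let $F$ be a law on $[0,\infty)$ with finite mean and $\int f^*(cy)\,F(dy)=\infty$ for all $c>0$. There are an admissible distribution and a subsequence $(N_k)$ such that $Y\ge0$,*

$$\pi(X)\in\{\tfrac14,\tfrac12\},\qquad \mathbf P[Y>y]\le F((y,\infty))\ \text{ for }y\ge0,\qquad \hat Y_{N_k}\to\infty .$$

For a law $F$ on $[0,\infty)$ with finite mean and a law $G$ on $(0,1]$, let $\mathcal P(F,G)$ consist of the admissible distributions with

$$\mathbf P[|Y|>y]\le F((y,\infty))\ \text{ for }y\ge1,\qquad \mathbf P[\pi(X)\le s]\le G((0,s])\ \text{ for }s<\tfrac14.$$

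The two theorems immediately give a characterization.

**Corollary 1.2.1.** *Let $\kappa=\infty$. Use the naive kernel, the Gaussian criterion or the polynomial criterion, with the default price. The weighted mean is consistent for every distribution in $\mathcal P(F,G)$ if and only if*

$$\int\psi\,dG<\infty\qquad\text{and}\qquad\int f^*(cy)\,F(dy)<\infty\ \text{ for some }c>0.$$

For example, entropy balancing with the naive kernel can diverge along a subsequence when $\pi\ge1/4$ and the survival time has at most a lognormal tail. The kernel regression estimate is consistent for the same distribution.

We call the weights **universally consistent** if $\hat Y_N\to\mathbf E[Y]$ for every admissible distribution with bounded $Y$.

**Theorem 1.3.**

*(a) Let $\kappa<\infty$. Every local averaging basis with a constant price $L\ge\kappa$ gives universally consistent weights. Moreover, $\hat F_N$ is uniformly consistent for every admissible distribution.*

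*(b) Let $\kappa=\infty$. No deterministic price sequence makes the weights for the naive kernel universally consistent.*

*(c) For the Gaussian and polynomial criteria, no objective function and no deterministic price sequence give universally consistent weights. In the counterexamples, $X$ is uniform on a line segment.*

Thus empirical likelihood on the kernel basis, with price 1, estimates every survival function under positivity alone.

The necessity in Corollary 1.2.1 concerns classes of distributions, and a particular distribution may behave well without (O) or (M). The examples for Theorem 1.2 have discrete covariates. Among local averaging bases, we prove necessity only for the naive kernel.

### Earlier Work

The entropy and variance objectives were introduced to this problem in [Hai12] and [Zub15]. Wang and Zubizarreta [WZ19] treat general objectives. They assume a compact dual parameter space and uniform approximation of the propensity and outcome models by the basis. For the variance objective and reproducing kernels, consistency or convergence of the weights is proved in [Kal20, HMZ19, DH25]. Hirshberg and Wager [HW21] work with a square-integrable Riesz representer, which here is (O) for the variance. Martinet [Mar20] allows general objectives and obtains weak convergence of the weighted distribution. He assumes a bounded density ratio, capped weights and bounded outcomes.

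Theorem 1.1 needs no smoothness, no lower bound on $\pi$ and no cap on the weights. We know of no earlier converse such as Theorem 1.2, and no earlier characterization such as Theorem 1.3(a)–(b).

Several of our tools are classical. The conditions (1.1) are in-sample versions of two of Stone's conditions [Sto77]. Deducing $L_1$ convergence from convergence of a strictly convex objective is the idea of Borwein and Lewis [BL91]. The pairing of $f$ and $f^*$ is Orlicz duality [KR61]. Smooth kernels act like polynomials on small clusters, as in [DF02]. The finite support argument in Section 4 resembles Lindsay's for mixtures [Lin83]. Building one bad distribution from a sequence of finite-sample examples is standard in the theory of universal consistency [GKKW02, §3].

## 2 Consistency

In this section we assume the hypotheses of Theorem 1.1, including (O). Put $V^*=\mathbf E[\psi(\pi(X))]=\mathbf E[Tf(1/\pi(X))]$.

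**Plan of proof.** Truncated inverse propensity weights bound the optimal value from above. A test function from $L_N\mathcal U_N$ gives a matching lower bound. Strict convexity then forces $\hat w_i$ towards $1/\pi_i$.

### The Optimal Value

**Lemma 2.1.** *It holds $V(\hat w)+L_N\Delta(\sigma_{\hat w})\le V^*+o_P(1)$.*

*Proof.* We may assume $M_N\ge2$ and $f'(M_N)\le L_N\le Cf'(M_N)$. Put $w_i^0=\min(1/\pi_i,M_N)$. Then

$$T_iw_i^0-1=\xi_i-e_i,\qquad \xi_i=(T_i-\pi_i)w_i^0,\qquad e_i=(1-\pi_iM_N)_+ .$$

**Truncation.** Convexity gives $f'(M_N)e_i\le\psi(\pi_i)\mathbf 1_{\{\pi_i<1/M_N\}}$. By (O) and the law of large numbers, $L_N\mathbf E_N[e_i]\to0$.

**Noise.** Given the covariates, the $\xi_i$ are independent and centered, with variances at most $M_N$. We claim

$$\mathbf E\Big[\Delta\Big(\frac1N\sum_i\xi_i\delta_{X_i}\Big)\Bigm|X_1,\dots,X_N\Big]\le\sqrt{M_N\rho_N}.$$

For local averaging, the left side is at most $\frac1N\sum_k(M_N\sum_iB_k(X_i)^2)^{1/2}$, and Cauchy–Schwarz applies. For the Gaussian criterion, compute the second moment of the Hilbert norm. For the polynomial criterion, bound the maximum over monomials by the Euclidean norm. The same bound holds for the conditional mean of $|\mathbf E_N[\xi_i]|$, since $\rho_N\ge1/N$.

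The seminorm $\Delta$ is bounded by the total variation norm. With (1.2) we get

$$L_N\Delta(\sigma_{w^0})\to0\qquad\text{and}\qquad L_N\big|1-\mathbf E_N[T_iw_i^0]\big|\to0 .$$

**Normalization.** Choose $p_0>0$ with $\mathbf P[\pi(X)\ge p_0]>0$. Add a common constant to the weights of the treated units with $\pi_i\ge p_0$, so that the normalization holds. This constant is $o_P(1/L_N)$, and the affected weights lie in $[1,1/p_0]$. So both terms of the objective change by $o_P(1)$. Finally, $V(w^0)\le\mathbf E_N[T_if(1/\pi_i)]\to V^*$. □

### Reference Weights

**Lemma 2.2.** *Fix $M>1$. There are random $\omega_i\in[1/2,M+1]$, depending on $N$, such that $\mathbf E_N|\omega_i-\min(1/\pi_i,M)|\to0$. With probability tending to 1, some $u\in L_N\mathcal U_N$ satisfies $u(X_i)=f'(\omega_i)$ for all $i$.*

*Proof.* Put $g_0=f'(\min(1/\pi,M))$ and let $\eta>0$. Choose a continuous, compactly supported $g$ with values in $[0,f'(M)]$ and $\mathbf E|g(X)-g_0(X)|\le\eta$.

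For local averaging take $u=\sum_kg(X_k)B_k$. Its values lie in $[0,f'(M)]$. It belongs to $L_N\mathcal U_N$ as soon as $L_N\ge f'(M)$. By (1.1) and uniform continuity, $\mathbf E_N|u(X_i)-g(X_i)|\to0$.

For the other criteria we have $L_N\to\infty$. The Gaussian Hilbert space is dense in $C_0(\mathbb R^d)$ [SFL11], and the polynomials are dense in $C([-1,1]^d)$. So there is a fixed $u$ within $\eta$ of $g$, with values in $[f'(1/2),f'(M+1)]$, that lies in $L_N\mathcal U_N$ for all large $N$.

Let $\eta$ tend to 0 sufficiently slowly with $N$, and put $\omega_i=(f')^{-1}(u(X_i))$. The claim follows from the uniform continuity of $(f')^{-1}$ on $[f'(1/2),f'(M+1)]$. □

### Proof of Theorem 1.1

**Bregman distance.** Let $D(w,\omega)=f(w)-f(\omega)-f'(\omega)(w-\omega)\ge0$. With the reference weights of Lemma 2.2,

$$\mathbf E_N[T_iD(\hat w_i,\omega_i)]=V(\hat w)-\mathbf E_N[(T_i\hat w_i-1)f'(\omega_i)]-\mathbf E_N[T_if(\omega_i)+(1-T_i\omega_i)f'(\omega_i)].$$

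By Lemmas 2.1 and 2.2, the first two terms together are at most $V^*+o_P(1)$. Put $\omega^\circ=\min(1/\pi,M)$. The last average converges to

$$\mathbf E[\pi f(\omega^\circ)+(1-\pi\omega^\circ)f'(\omega^\circ)]\ \ge\ \mathbf E[\pi f(\omega^\circ)].$$

Hence

$$\mathbf E_N[T_iD(\hat w_i,\omega_i)]\le r(M)+o_P(1),\qquad r(M):=V^*-\mathbf E[\pi f(\omega^\circ)].\tag{2.1}$$

Monotone convergence gives $r(M)\to0$ as $M\to\infty$.

**Convergence of the weights.** Fix $p,\alpha\in(0,1/4)$. Let $\beta_N$ be the fraction of units with $T_i=1$, $\pi_i\ge p$ and $|\hat w_i-1/\pi_i|\ge2\alpha$. By strict convexity,

$$c_0:=\inf\{D(w,\omega):\omega\in[1/2,1/p+1],\ |w-\omega|\ge\alpha\}>0.$$

Take $M\ge1/p$. Apart from a fraction $o_P(1)$, the units with $\pi_i\ge p$ satisfy $|\omega_i-1/\pi_i|\le\alpha$. Thus (2.1) gives $c_0\beta_N\le r(M)+o_P(1)$. Neither $c_0$ nor $\beta_N$ depends on $M$, so $\beta_N\to0$.

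Let $\varphi$ be the identity or $f$. Let $\operatorname{osc}$ be its modulus of continuity on $[1/2,1/p+1]$. Then

$$\mathbf E_N\big[T_i(\varphi(1/\pi_i)-\varphi(\hat w_i))_+\big]\le\operatorname{osc}(2\alpha)+\beta_N\varphi(1/p)+\mathbf E_N\big[T_i\varphi(1/\pi_i)\mathbf 1_{\{\pi_i<p\}}\big].$$

Letting $N\to\infty$, then $\alpha\to0$, then $p\to0$ shows that the left side tends to 0. We also have

$$\mathbf E_N[T_i\varphi(\hat w_i)]\le\mathbf E_N[T_i\varphi(1/\pi_i)]+o_P(1).$$

This follows from the normalization if $\varphi$ is the identity, and from Lemma 2.1 if $\varphi=f$. Therefore

$$\mathbf E_N\big[T_i|\hat w_i-1/\pi_i|\big]\to0\qquad\text{and}\qquad\mathbf E_N\big[T_i|f(\hat w_i)-f(1/\pi_i)|\big]\to0.\tag{2.2}$$

**Distribution function.** By unconfoundedness, $\mathbf E_N[T_i\pi_i^{-1}\mathbf 1_{\{Y_i\le t\}}]$ has mean $\mathbf P[Y\le t]$. It converges uniformly in $t$ by the Glivenko–Cantelli argument. By (2.2), so does $\hat F_N$.

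**Weighted mean.** Assume (M). Since $f^*(y)\ge y$, the outcome is integrable. For fixed $R$, (2.2) gives

$$\mathbf E_N[T_i\hat w_iY_i\mathbf 1_{\{|Y_i|\le R\}}]\to\mathbf E[Y\mathbf 1_{\{|Y|\le R\}}].$$

Young's inequality $c\hat w_i|Y_i|\le f(\hat w_i)+f^*(c|Y_i|)$ and the second limit in (2.2) give

$$c\,\mathbf E_N[T_i\hat w_i|Y_i|\mathbf 1_{\{|Y_i|>R\}}]\le\mathbf E\big[T\big(f(1/\pi(X))+f^*(c|Y|)\big)\mathbf 1_{\{|Y|>R\}}\big]+o_P(1).$$

The expectation tends to 0 as $R\to\infty$. □

> **Takeaways** Condition (O) says that the inverse propensity weights have finite dispersion. Condition (M) says that moving weight onto rare, large outcomes costs dispersion.

## 3 Necessity of the Two Conditions

**Plan of proof.** We place finitely many atoms so that balance leaves a single degree of freedom. This degree of freedom moves weight within several pairs of atoms at once. A gain in dispersion in some pairs then pays for a harmful transfer in the others. We call such a configuration a **lever**. The counterexamples contain one lever for each $N_k$.

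All covariates lie on the first coordinate axis, which we identify with $\mathbb R$. We use two properties of the Gaussian and polynomial criteria on this axis.

* **(P1)** Every $u\in\mathcal U_N$ extends holomorphically to the open unit disc, with $|u|\le3$. So derivatives of each order are uniformly bounded on $[-1/2,1/2]$.
* **(P2)** Prescribe finitely many values and derivatives at finitely many points of $(-1/2,1/2)$. Then they are attained by a fixed function that lies in $C\mathcal U_N$ for some constant $C$ and all large $N$.

For polynomials these are clear. The restrictions of the Gaussian unit ball are the functions $e^{-x^2/2}\sum_lc_lx^l/\sqrt{l!}$ with $\sum_lc_l^2\le1$ [SC08, §4.4]. Cauchy–Schwarz gives (P1), and Hermite interpolation gives (P2).

### Levers

A **blueprint** consists of a point $z\in(-1/2,1/2)$ and the following **named atoms**. Their masses and propensity scores are positive, and the masses add up to 1.

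* There are pairs $j=0,\dots,J$, with $J\ge1$. Pair $j$ has a **donor** of mass $a_j$ and propensity $p_j$, and a **receiver** of mass $b_j$ and propensity $p_j'$. We put $m_j=a_j+b_j$.
* There are finitely many **fixed atoms** at given points of $(-1/2,1/2)\setminus\{z\}$. One of them is the **reservoir**.

A **placement** puts donor 0 at $z$, and the other donors and receivers at distinct new points of $(-1/2,1/2)$. It may also add $J$ **connectors** at new points. They have propensity $1/2$, and their mass is taken from the reservoir.

Let $v$ be the vector on the named atoms with entry $-m_j$ at donor $j$, entry $m_j$ at receiver $j$, and 0 at the fixed atoms.

**Lemma 3.1.** *Use a criterion and a price as in Theorem 1.2. For every blueprint there are placements $P^{(N)}$, defined for large $N$, with the following properties under a sample of size $N$ from $P^{(N)}$. Connectors, if present, have mass $\epsilon_N$ with $\epsilon_N\to0$ and $N\epsilon_N\to\infty$.*

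*(i) There are signed measures $\tau_N$ on the donors and receivers such that $\tau_N\to v$ and $L_N\Delta(\tau_N)\to0$. With probability tending to 1 they have total mass 0.*

*(ii) Let $w$ be normalized nonnegative weights with $L_N\Delta(\sigma_w)=O_P(1)$. Let $s$ be the vector of masses of $\sigma_w$ at the named atoms. Then $\operatorname{dist}(s,\mathbb Rv)\to0$.*

*Proof.* **Naive kernel.** Place atoms at $z+\frac34h_N(l-1)$ for $l=1,\dots,3J+2$, in the order

$$\text{donor }0,\ \text{receiver }0,\ \text{connector},\ \text{donor }1,\ \text{receiver }1,\ \text{connector},\ \dots,\ \text{receiver }J .$$

Take $\ell_N$ from the definition of a diverging price, with $m$ the number of atoms. Put $\epsilon_N=\max(\ell_N^{-1/2},N^{-1/2})$. With probability tending to 1, every atom is observed.

Write $e'\sim e$ if the atoms $e,e'$ are at distance at most $h_N$, including $e'=e$. For large $N$ the fixed atoms are isolated, and the other atoms form a path. Let $\hat\mu_e$ be the empirical mass of $e$, and let $H_e=\sum_{e'\sim e}\hat\mu_{e'}$. For a measure $\sigma$ on the atoms put $r_e=\sigma(\{e\})/H_e$. The definition of the basis gives

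$$\Delta(\sigma)=\sum_e\hat\mu_e\Big|\sum_{e'\sim e}r_{e'}\Big|.\tag{3.1}$$

At both atoms of pair $j$ we have $H_e\to m_j$.

Define $\tau_N$ by $r=(-1,1,0,-1,1,0,\dots,-1,1)$ along the path, and $r=0$ elsewhere. Then $\tau_N\to v$, and (3.1) gives $\Delta(\tau_N)=0$. Its total mass is 0 because $\sum_kB_k=1$. This proves (i).

In (ii), each inner sum in (3.1) is $O_P(1/(\ell_N\epsilon_N))=o_P(1)$. So $r_e=o_P(1)$ at the fixed atoms. Along the path,

$$r_1+r_2=o_P(1),\qquad r_{l-1}+r_l+r_{l+1}=o_P(1).$$

Hence $r=r_1\cdot(1,-1,0,\dots,1,-1)+o_P(1)$. Since $r_1=O_P(1)$, we get $s=-r_1v+o_P(1)$.

**Gaussian and polynomial criteria.** We use no connectors. Put $Q=2J+1$ and $c_j=\big(m_j\prod_{l\ne j}(j-l)^2\big)^{-1}$, where $l$ runs over $0,\dots,J$. For small $\theta>0$, give donor $j$ the node $\zeta=j$ and receiver $j$ the node $\zeta=j+\theta c_j$. Place atom $e$ at $z+\gamma\zeta_e$, where $\gamma>0$ is small. Define

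$$v^\theta_e=\frac{\theta}{\prod_{e'\ne e}(\zeta_e-\zeta_{e'})}$$

on these $Q+1$ atoms, and $v_e^\theta=0$ on the fixed atoms. The choice of $c_j$ gives $v^\theta\to v$ as $\theta\to0$.

These are the coefficients of a divided difference of order $Q$. So $v^\theta$ spans the solutions of

$$\sum_es_e\zeta_e^l=0\qquad(0\le l<Q)$$

on the $Q+1$ atoms. In particular its total mass is 0. By the mean value theorem for divided differences and (P1), $\Delta(v^\theta)\le C\gamma^Q$.

For the converse, use (P2) to choose two kinds of test functions. For each $l<Q$, take one that equals $(x-z)^l+O(|x-z|^Q)$ near $z$ and vanishes at the fixed atoms. For each fixed atom, take one that equals 1 there, vanishes at the other fixed atoms, and is $O(|x-z|^Q)$ near $z$. The total variation of $\sigma_w$ is at most 2. Writing $\Delta=\Delta(\sigma_w)$, we obtain

$$\Big|\sum_es_e\zeta_e^l\Big|\le C\gamma^{-l}(\Delta+\gamma^Q)\quad(l<Q),\qquad |s_e|\le C(\Delta+\gamma^Q)\quad(e\text{ fixed}).$$

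Consequently $\operatorname{dist}(s,\mathbb Rv^\theta)\le C_\theta(\gamma^{1-Q}\Delta+\gamma)$.

Choose $\gamma_N$ such that $L_N=\gamma_N^{1/2-Q}$. Let $\theta_N\to0$ so slowly that $C_{\theta_N}\gamma_N^{1/2}\to0$. Then $\tau_N=v^{\theta_N}$ satisfies $L_N\Delta(\tau_N)\le C\gamma_N^{1/2}$, which proves (i). Moreover,

$$\operatorname{dist}(s,\mathbb Rv^{\theta_N})\le C_{\theta_N}\big(\gamma_N^{1/2}L_N\Delta+\gamma_N\big),$$

which proves (ii), since $s$ is bounded and $v^{\theta_N}\to v$. □

Suppose the lever moves mass $tm_j$ from donor $j$ to receiver $j$, for every $j$. The limiting dispersion of the pairs is the convex function

$$\Phi(t)=\sum_{j=0}^J\Big[a_jp_j\,f\Big(\frac{a_j-tm_j}{a_jp_j}\Big)+b_jp_j'\,f\Big(\frac{b_j+tm_j}{b_jp_j'}\Big)\Big].$$

**Lemma 3.2.** *Suppose $0<t_0<t_1<\min_ja_j/m_j$ and $\Phi(t_1)<\Phi(t_0)$. Under the placements of Lemma 3.1, with probability tending to 1,*

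$$\mathbf E_N\big[T_i\hat w_i\mathbf 1_{\{X_i=\text{receiver }j\}}\big]\ge t_0m_j\qquad\text{for all }j.$$

*Proof.* For a named atom $e$, let $\mu_e$ be its mass in the blueprint, and let $\nu_e$ be this mass times its propensity. Their empirical versions satisfy $\hat\mu\to\mu$ and $\hat\nu\to\nu$. Put

$$\Psi(s,\mu,\nu)=\sum_e\nu_ef\big((\mu_e+s_e)/\nu_e\big).$$

Then $\Psi(tv,\mu,\nu)=\Phi(t)+C_0$, where $C_0<\infty$ comes from the fixed atoms.

Take the weights $w$ that are constant on each atom and have $\sigma_w=t_1\tau_N$. They are positive and normalized with probability tending to 1. On the connectors they tend to 2, so the connectors contribute $o_P(1)$ to $V(w)$. By Lemma 3.1(i),

$$V(\hat w)+L_N\Delta(\sigma_{\hat w})\le\Phi(t_1)+C_0+o_P(1).\tag{3.2}$$

Now Lemma 3.1(ii) applies to $\hat w$. It gives $\hat s=\hat tv+o_P(1)$, with $|\hat t|\le A$ for a constant $A$. By Jensen's inequality and $f\ge0$, we have $V(\hat w)\ge\Psi(\hat s,\hat\mu,\hat\nu)$.

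Convexity gives $\Phi(t)\ge\Phi(t_0)$ for $t\le t_0$. The function $\Psi$ is lower semicontinuous. So it exceeds $C_0+(\Phi(t_0)+\Phi(t_1))/2$ on a neighborhood of the compact set

$$\{(tv,\mu,\nu):-A\le t\le t_0\}.$$

Together with (3.2), this shows $\mathbf P[\hat t\le t_0]\to0$. The weighted mass at receiver $j$ is $b_j+\hat tm_j+o_P(1)$, and $b_j>0$. □

### Proof of Theorem 1.2

**Iteration.** Both parts use the same scheme. The outcome is a function of $X$, and it is 0 unless stated otherwise. The reservoir is at $-1/4$ and has propensity $1/2$. In (a) we may assume $\varepsilon<1/4$, and in (b) we put $\varepsilon=1$. The initial law $P_0$ gives mass $\varepsilon$ to the reservoir. In (a) it gives the remaining mass to a **bulk atom** at 0 with propensity $1/2$.

Put $N_0=1$ and $\eta_k=\varepsilon2^{-k-1}/N_{k-1}$. At stage $k$ we build a blueprint by moving mass at most $3\eta_k/4$ from the reservoir of $P_{k-1}$ to new atoms. The old atoms become fixed atoms, except that the bulk atom serves as donor 0 in (a).

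We then choose $N_k>N_{k-1}$ so large that the connectors have total mass at most $\eta_k/4$, and the event of Lemma 3.2 has probability at least $1-2^{-k}$. Let $P_k$ be the placement for $N_k$.

The laws $P_k$ converge to an admissible law $P$. Its total variation distance from $P_k$ is at most $\sum_{l>k}\eta_l\le2^{-k}/N_k$. So under $P$, the event of stage $k$ has probability at least $1-2^{1-k}$ at sample size $N_k$. It remains to choose the blueprints.

**The overlap condition.** Let $p(u)$ be the quantile function of $G$, and put $\bar p_r=p(2^{-r})$ for $r\ge1$. Since $\psi$ is decreasing and $\int_0^1\psi(p(u))\,du=\infty$,

$$\bar p_r\to0\qquad\text{and}\qquad\sum_r2^{-r-1}\psi(\bar p_r)=\infty.\tag{3.3}$$

At stage $k$ take $z=0$, with the bulk atom as donor 0. Receiver 0 has mass $\eta_k/4$, propensity $1/2$ and outcome 1.

The other pairs correspond to a finite set of indices $r$ that have not been used before. Their donors have mass $a_j=2^{-r-1}$ and propensity $p_j=\bar p_r$. Their receivers have mass $\varepsilon a_j$ and propensity $1/2$. We take the indices so large that $\sum_{j\ge1}a_j\le\eta_k/4$ and $p_j\le\varepsilon/2$. Put

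$$t_0=\frac{1-2\varepsilon}{1+\varepsilon},\qquad t_1=\frac{1-\varepsilon}{1+\varepsilon}.$$

Then $t_1<\min_ja_j/m_j$. For $j\ge1$, the weight at donor $j$ is $2\varepsilon/p_j$ at $t_0$ and $\varepsilon/p_j$ at $t_1$. By convexity and doubling, there is $c_\varepsilon>0$ with

$$f(2\varepsilon/p_j)-f(\varepsilon/p_j)\ge f(\varepsilon/p_j)\ge c_\varepsilon f(1/p_j).$$

At $t_1$ the receivers $j\ge1$ have weight $2/\varepsilon$, so they contribute at most $f(2/\varepsilon)$ to $\Phi(t_1)$. Pair 0 contributes a finite amount $C_k$ that does not depend on the chosen indices. Hence

$$\Phi(t_0)-\Phi(t_1)\ge c_\varepsilon\sum_{j\ge1}a_j\psi(p_j)-f(2/\varepsilon)-C_k.$$

By (3.3) we can make this positive. On the event of Lemma 3.2,

$$\hat Y_{N_k}\ge t_0m_0\ge1-4\varepsilon,\qquad\text{while}\qquad\mathbf E[Y]\le\sum_k\eta_k\le\varepsilon.$$

Each index $r$ is used at most once, and $p(u)\le\bar p_r$ on $(2^{-r-1},2^{-r}]$. Thus $\mathbf P[\pi(X)\le s]\le G((0,s])$ for $s<1/2$. Replacing $\varepsilon$ by $\varepsilon/4$ proves (a).

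**The moment condition.** Let $y_r$ be the $(1-2^{-r})$-quantile of $F$. By monotonicity, for all $c>0$ and all $r_0\ge1$,

$$\sum_{r\ge r_0}2^{-r-1}y_r<\infty\qquad\text{and}\qquad\sum_{r\ge r_0}2^{-r-1}f^*(cy_r)=\infty.\tag{3.4}$$

If $\kappa<\infty$, the second statement holds because $F$ has unbounded support and $f^*=\infty$ on $(\kappa,\infty)$.

At stage $k$ let $z$ be a new point. Pair 0 has $a_0=b_0=\eta_k/4$, $p_0=1/4$ and $p_0'=1/2$. Its contribution to $\Phi(t)$ is

$$a_0\big[\tfrac14f(4-8t)+\tfrac12f(2+4t)\big].$$

This is strictly decreasing on $[0,1/6]$. Put $t_0=1/12$ and $t_1=1/6$, and let $g>0$ be its decrease between these points. Choose $c>0$ so small that $\chi:=12kc$ satisfies

$$2\chi<g\qquad\text{and}\qquad2\chi/f(2)\le\eta_k/4.$$

For $y\ge0$ we have $f^*(y)\le4y+\sup_{x\ge4}(xy-f(x))_+$. By (3.4) there are finitely many unused indices $r$, and numbers $x_r\ge4$, such that

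$$f(x_r)\le cx_ry_r\qquad\text{and}\qquad S:=\sum_r2^{-r-1}x_ry_r\ge12k.$$

Label the remaining pairs by these indices, and give all their atoms propensity $1/2$. Receiver $r$ has outcome $y_r$ and mass $b_r=2^{-r-1}\cdot12k/S$. Its donor has mass $(x_r-1)b_r$. Then $m_r=x_rb_r$, and

$$\sum_rm_ry_r=12k,\qquad\sum_rb_rf(x_r)\le\chi.$$

Since $f(x_r)/x_r\ge f(2)/2$, the total mass of these pairs is at most $2\chi/f(2)\le\eta_k/4$.

At $t_1$, the weight at donor $r$ lies in $[1,2]$. The weight at receiver $r$ is $2+x_r/3\le x_r$. So these pairs contribute at most

$$\sum_r\tfrac12b_r\big(x_rf(2)+f(x_r)\big)\le2\chi<g$$

to $\Phi(t_1)$. Hence $\Phi(t_1)<\Phi(t_0)$. On the event of Lemma 3.2,

$$\hat Y_{N_k}\ge t_0\sum_rm_ry_r=k.$$

Each outcome $y_r$ is used at most once, with mass at most $2^{-r-1}$. For $u\in(2^{-r-1},2^{-r}]$, the $(1-u)$-quantile of $F$ is at least $y_r$. This gives the tail bound in (b). □

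**Remark 3.1.** The proof uses only that the comparison weights in Lemma 3.2 have vanishing penalty, and that a bounded penalty implies $L_N\Delta=O_P(1)$. So Theorem 1.2 also holds for the penalty $(L_N\Delta)^2$ and for the constraint $L_N\Delta\le1$.

For the naive kernel the comparison weights balance exactly. The theorem therefore holds for [Sch23, Problem 1.1] with any tolerances such that $\sum_k\delta_k\le\ell_N^{-1}$ for constants $\ell_N\to\infty$. This includes exact balance. Along $(N_k)$ the constrained problems are feasible with probability tending to 1.

> **Takeaways** If (O) fails, a small group can offer an arbitrarily large gain in dispersion. If (M) fails, an arbitrarily small gain can pay for a large bias. A lever transmits the gain without disturbing balance.

## 4 Universal Consistency

We prove the three parts of Theorem 1.3. A deterministic price sequence either tends to infinity or has a bounded subsequence. We treat these cases separately in (b) and (c).

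### Linear Growth

If $\kappa<\infty$, then $\psi\le\kappa$, so (O) always holds. A bounded outcome satisfies (M), because $f^*$ is finite on $[0,\kappa)$. A constant price $L\ge\kappa$ is moderate. Part (a) follows from Theorem 1.1. □

### Superlinear Growth

If $\kappa=\infty$, then $\psi(p)\to\infty$ as $p\to0$. So some law $G$ has $\int\psi\,dG=\infty$, and Theorem 1.2(a) covers the case $L_N\to\infty$.

Suppose $L_N\le L$ along a subsequence. Let $X$ have two atoms of mass $1/2$, with propensities $1/2$ and $p$. Let $Y$ be the indicator of the second atom. Comparison with constant weights gives $V(\hat w)\le f(4)+2L+o_P(1)$ along the subsequence. If $\hat Y_N\to1/2$, Jensen's inequality on the second atom gives $V(\hat w)\ge\psi(p)/2-o_P(1)$. For small $p$ this is a contradiction. This proves (b). □

### Gaussian and Polynomial Criteria

Let $X$ have the uniform law $\mu$ on $[0,1/2]$. Let $\mathcal U$ be the closure of $\bigcup_N\mathcal U_N$ in $C([0,1/2])$. By (P1) and Montel's theorem, $\mathcal U$ is compact and its members extend holomorphically to the unit disc. The span of $\mathcal U$ is dense, so

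$$\Delta_\infty(\sigma)=\max_{u\in\mathcal U}\int u\,d\sigma$$

is a norm. On sets of bounded total variation, $\Delta_\infty$ is weakly continuous and $\Delta\to\Delta_\infty$ uniformly.

**Bounded price.** Suppose $L_N\le L$ along a subsequence. Let $\pi$ alternate between $1/4$ and $1/2$ on $2r$ intervals of equal length, and let $Y=\mathbf 1_{\{\pi(X)=1/4\}}$. Constant weights tend to $8/3$. By (P1), their imbalance is at most $C/r+o_P(1)$. Along the subsequence we get

$$V(\hat w)\le\tfrac38f(8/3)+CL/r+o_P(1).$$

If $\hat Y_N\to1/2$, Jensen's inequality gives $V(\hat w)\ge\frac18f(4)+\frac14f(2)-o_P(1)$. By strict convexity, these bounds contradict each other for large $r$.

**Diverging price.** Suppose $L_N\to\infty$. First consider an auxiliary propensity score. It is 0 on an open interval $I$ with closure in $(0,1/2)$, and bounded below by a positive constant on $A=[0,1/2]\setminus I$. Put

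$$\Delta^*=\min\{\Delta_\infty(\nu-\mu):\nu\text{ a probability measure on }A\}>0 .$$

By the minimax theorem, some $u^*\in\mathcal U$ satisfies

$$\min_Au^*-\int u^*d\mu=\Delta^*.$$

This function is analytic and not constant. So its set $Z$ of minimizers on $A$ is finite.

The value $\Delta^*$ is approached by measures $\nu$ whose $\mu$-density $\phi$ is bounded above and away from 0 on $A$. Normalized weights proportional to $\phi(X_i)/\pi_i$ have dispersion $O_P(1)$, and their imbalance tends to $\Delta_\infty(\nu-\mu)$. Since $L_N\to\infty$, the weighted measure $\hat\nu=\frac1N\sum_iT_i\hat w_i\delta_{X_i}$ therefore satisfies $\Delta_\infty(\hat\nu-\mu)\le\Delta^*+o_P(1)$. It follows that

$$0\le\int\big(u^*-\min_Au^*\big)\,d\hat\nu=\int u^*\,d(\hat\nu-\mu)-\Delta^*\le o_P(1).$$

Thus $\hat\nu(O)\to1$ for every neighborhood $O$ of $Z$.

We now iterate. Start with $\pi=1/2$ and $N_0=1$. At stage $k$, choose such an interval $I_k$, disjoint from the earlier ones, with $\mu(I_k)\le2^{-k}/N_{k-1}$. Temporarily set $\pi=0$ on $I_k$. The argument above yields an open set $O_k$ with $\mu(O_k)\le2^{-k-1}$, and a sample size $N_k>N_{k-1}$ with

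$$\mathbf P[\hat\nu(O_k)\ge1-1/k]\ge1-2^{-k}.$$

Then set $\pi=2^{-k}/N_k$ on $I_k$.

The final propensity score is positive. Its $L_1(\mu)$ distance from the auxiliary score of stage $k$ is at most $2^{1-k}/N_k$. The weights depend only on the $(X_i,T_i)$, so the displayed probability changes by at most $2^{1-k}$. For $Y=\mathbf 1_{\{X\in\bigcup_kO_k\}}$ we obtain $\hat Y_{N_k}\to1$ and $\mathbf E[Y]\le1/2$. This proves (c). □

> **Takeaways** For linear growth, the values $f'(1/\pi)$ lie in the fixed interval $[0,\kappa]$. A local averaging basis approximates every such function with coefficients from the same interval. A constant price then suffices for all admissible distributions.
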